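# Exact convergence rate of a gradient projection algorithm on convex cones and application to SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bessi and Soumare minimize a convex function on a cone by alternating two exact line searches, one along the ray through the current point and one along the projection of the negative gradient onto the cone. We determine the rate of this algorithm from every admissible starting point, on every closed convex cone of $\mathbb R^n$. The cost is assumed to have a Lipschitz gradient, to be $C^2$ near the solution, and to satisfy second-order conditions weaker than strong convexity. If the iterates stay in the smallest face containing the solution, convergence is linear. Otherwise the error has exact order $1/k$, and we give sharp bounds for the lower and upper limits of $k$ times the error. These bounds coincide up to an explicit conditioning threshold. Beyond it, the limit can depend on the starting point or fail to exist. For a hard-margin SVM with a unique dual solution and a training point strictly beyond the margin, the relative error from a positive starting vector is at least $(2-o(1))/k$, whatever the kernel.

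**Keywords:** Optimization on convex cones, conic descent, exact line search, asymptotic error constant, hard-margin SVM

**2020 MSC:** 90C52, 90C25, 65K05

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a closed convex cone and let $J$ be a convex function with $L$-Lipschitz gradient. We consider the problem

$$\min_{\alpha\in\Omega}J(\alpha).\tag{1.1}$$

A point $\bar\alpha\in\Omega$ with gradient $\bar g=\nabla J(\bar\alpha)$ is a solution if and only if

$$(\bar g,\bar\alpha)=0\quad\text{and}\quad(\bar g,u)\ge0\quad\forall\,u\in\Omega.\tag{1.2}$$

Bessi and Soumare [1] proposed the following method, with one line search for each of these conditions. Here $P_\Omega$ is the Euclidean projection onto $\Omega$.

**Algorithm (1)**

- Start from $\alpha^0\in\Omega$ with $J(\alpha^0)<J(0)$.
- For $k\ge0$:
  - take $t_k\in\arg\min_{t\ge0}J(t\alpha^k)$ and set $\beta^k=t_k\alpha^k$;
  - set $g^k=\nabla J(\beta^k)$ and $d^k=P_\Omega(-g^k)$;
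  - take $r_k\in\arg\min_{r\ge0}J(\beta^k+rd^k)$ and set $\alpha^{k+1}=\beta^k+r_kd^k$.

They proved convergence for strongly convex $J$, without a rate. Under that assumption the usual gradient projection algorithm converges linearly. Does Algorithm (1) do so too, and if not, what is its exact rate?

Algorithm (1) is the Euclidean case of the conic descent method of Duchi, Hinder, Naber and Ye [3]. The known bound on the error is asymptotically $2L\|\bar\alpha\|^2/k$; see [3] and the momentum variant in [7]. Related greedy methods on cones are studied in [9]. We know of no published lower bound for the individual runs of Algorithm (1).

The closest lower bounds concern the Frank–Wolfe method with exact line search. On polytopes, Canon and Cullum [2] and Wolfe [11] showed that zigzagging toward a proper face makes the error exceed $k^{-1-\varepsilon}$ for infinitely many $k$. For curved sets, recent lower bounds [5], including asymptotic constants [6], are obtained on model problems from specially constructed starting points. We take from [2, 11] the observation that the part of the iterate outside the optimal face can only be removed by shrinking the whole iterate.

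Our answer holds on any cone and needs no strict complementarity. Assume (H1)–(H3) of Section 2, which hold if $J$ is strongly convex and $C^2$ near $\bar\alpha$. Let $F$ be the smallest face of $\Omega$ containing $\bar\alpha$, let $V$ be its linear span, and put $H=\nabla^2J(\bar\alpha)$. Define

$$Q=(H\bar\alpha,\bar\alpha),\qquad \lambda=\max_{v\in V,\ \|v\|=1}(Hv,v),\qquad Q^+=\max\Big\{Q,\ \frac{\lambda\|\bar\alpha\|^2}{2}\Big\}.$$

If all iterates lie in $F$, convergence is linear. Otherwise,

$$\frac{Q}{p^2}\le\liminf_{k\to\infty}k\big(J(\alpha^k)-J(\bar\alpha)\big)\le\limsup_{k\to\infty}k\big(J(\alpha^k)-J(\bar\alpha)\big)\le\frac{Q^+}{p^2},\tag{1.3}$$

where $p=1$ if $(\bar g,\alpha^k)>0$ for some $k$, and $p=2$ if not. Both bounds are attained. In particular, the error is asymptotic to $Q/k$ or to $Q/(4k)$ whenever $\lambda\|\bar\alpha\|^2\le2Q$, and this threshold cannot be improved.

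The application considered in [1] is the dual hard-margin SVM problem. For training points $x_i$ with labels $y_i=\pm1$ and a positive semidefinite kernel $K$, it is problem (1.1) with

$$J(\alpha)=\tfrac12(A\alpha,\alpha)-(\mathbf 1,\alpha),\qquad\Omega=\{\alpha\in\mathbb R^n_+:(y,\alpha)=0\},\tag{1.4}$$

where $A_{ij}=y_iy_jK(x_i,x_j)$ and $\mathbf 1$ is the vector of ones. Here $Q=2|J(\bar\alpha)|$, so (1.3) gives a lower bound on the relative error with an absolute constant.

Section 2 collects the basic estimates and treats the linear case. Section 3 proves (1.3) and applies it to other norms and to SVM. Section 4 proves sharpness and gives an example in which the limit does not exist.

## 2 A review of the projection algorithm on a cone

We make the following assumptions throughout.

- **(H1)** $J$ is convex on $\mathbb R^n$, $\nabla J$ is $L$-Lipschitz, and $J$ is $C^2$ near a solution $\bar\alpha$ of (1.1).
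- **(H2)** For some $\mu>0$, $J(\alpha)-J(\bar\alpha)\ge\mu\|\alpha-\bar\alpha\|^2$ for all $\alpha\in\Omega$ near $\bar\alpha$.
- **(H3)** $(Hu,u)>0$ for all $u\in\Omega\setminus\{0\}$.

The solution is then unique. Hence the sublevel sets of $J$ in $\Omega$ are compact and the line searches have minimizers. Since $J(\alpha^0)<J(0)$, we have $t_k>0$, $\bar\alpha\neq0$ and $Q>0$.

We use three standard properties of the face $F$ [10, Section 18]:

- if $u,u'\in\Omega$ and $u+u'\in F$, then $u,u'\in F$;
- $F=V\cap\Omega$;
- $\bar\alpha+v\in\Omega$ for all small $v\in V$.

The last property and (1.2) give $\bar g\perp V$.

We write $\|u\|_H^2=(Hu,u)$ and

$$E_k=J(\beta^k)-J(\bar\alpha),\qquad v^k=\beta^k-\bar\alpha,\qquad m_k=-(g^k,\bar\alpha).$$

Since $E_k\le J(\alpha^k)-J(\bar\alpha)\le E_{k-1}$, it suffices to study $E_k$. The letters $c,C$ denote positive constants independent of the iteration indices, and estimates are understood for large indices.

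The radial search and the characterization of $P_\Omega$ give, as in [1],

$$(g^k,\beta^k)=0,\qquad(g^k,d^k)=-\|d^k\|^2,\qquad-(g^k,u)\le(d^k,u)\le\|d^k\|\,\|u\|\quad\forall\,u\in\Omega.\tag{2.1}$$

**Lemma 2.1.** The sequences $(\alpha^k)$ and $(\beta^k)$ converge to $\bar\alpha$, and

$$E_k\le m_k\le\|\bar\alpha\|\,\|d^k\|,\qquad\|d^k\|^2\le2L(E_k-E_{k+1}),\tag{2.2}$$

$$\|v^k\|^2\le CE_k,\qquad\|P_Vg^k\|\le C\|d^k\|.\tag{2.3}$$

**Proof.** Convexity gives $E_k\le(g^k,v^k)=m_k$, and (2.1) bounds $m_k$. Comparing $r_k$ with the step $1/L$ completes (2.2). It follows that $E_k\to0$. Thus the iterates converge, and (H2) bounds $v^k$.

For all $v\in V$ in a fixed small ball,

$$-(g^k,v)\le-(g^k,\bar\alpha+v)\le C\|d^k\|,$$

because $m_k\ge0$ and $\bar\alpha+v\in\Omega$. This bounds $P_Vg^k$. □

The next argument is the conic version of the one used by Guélat and Marcotte [4] for interior solutions.

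**Proposition 2.2.** If $\alpha^k\in F$ for all $k$, then $E_k$ tends to zero at least linearly.

**Proof.** Here $v^k\in V$, so $E_k\le(P_Vg^k,v^k)\le C\|d^k\|\sqrt{E_k}$. By (2.2), $E_k\le C(E_k-E_{k+1})$. □

## 3 Exact rate on a convex cone

**Theorem 3.1.** Assume (H1)–(H3), and suppose that some iterate of Algorithm (1) is outside $F$. Let $p=1$ if $(\bar g,\alpha^k)>0$ for some $k$, and $p=2$ otherwise. Then (1.3) holds.

Sections 3.1–3.3 contain the proof and use these hypotheses.

### 3.1 Step sizes and their averages

Put $w^k=r_kd^k$, $s_k=-\log t_{k+1}$ and $S_{ij}=\sum_{l=i}^{j-1}s_l$. The numbers $s_k$ may have either sign. We have

$$e^{s_k}\beta^{k+1}=\beta^k+w^k,\qquad e^{S_{ij}}\beta^j-\beta^i\in\Omega\quad(i\le j).\tag{3.1}$$

Consequently, an iterate outside $F$ is followed only by iterates outside $F$, and the inequality $(\bar g,\beta^k)>0$ also persists. After discarding finitely many iterations, we may suppose that $\beta^k\notin F$ for all $k$, and that $(\bar g,\beta^k)>0$ for all $k$ if $p=1$. In particular, $E_k>0$ and $d^k\ne0$.

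**Lemma 3.2.** We have:

i) $c\le r_k\le C$ and $\|w^k\|_H^2=(1+o(1))\,r_k\|d^k\|^2$;

ii) $|s_k|\le C\|d^k\|$ and $\|d^{k+1}\|\le C\|d^k\|$;

iii) $2(E_k-E_{k+1})=(1+o(1))\big(\|w^k\|_H^2+Qs_k^2\big)$.

**Proof.** By Lemma 2.1, $w^k\to0$ and $t_k\to1$. Exactness of the search along $d^k$ gives

$$0=(\nabla J(\alpha^{k+1}),w^k)=-r_k\|d^k\|^2+\|w^k\|_H^2+o(\|w^k\|^2).$$

By (H3), $\|w^k\|_H$ and $\|w^k\|$ are comparable. This proves i). Taylor's formula at $\alpha^{k+1}$ gives

$$J(\beta^k)-J(\alpha^{k+1})=(\tfrac12+o(1))\|w^k\|_H^2.$$

The function $t\mapsto J(t\alpha^{k+1})$ has second derivative $Q+o(1)$ between $1$ and its minimizer $t_{k+1}$. Its derivative at $1$ equals

$$(\nabla J(\alpha^{k+1}),\alpha^{k+1})-(g^k,\beta^k)=O(\|d^k\|).$$

Hence $|s_k|\le C\|d^k\|$ and $J(\alpha^{k+1})-J(\beta^{k+1})=(\frac12+o(1))Qs_k^2$, which proves iii).

Finally, $\|d^k\|=\max\{-(g^k,u):u\in\Omega,\ \|u\|\le1\}$ by (2.1). Since $\|g^{k+1}-g^k\|\le C\|d^k\|$, this completes ii). □

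We call a pair $i\le j$ a *block* if $E_l\ge E_i/2$ for $i\le l<j$. On a block, sums run over $i\le l<j$, and $o(\cdot)$ refers to $i\to\infty$, uniformly in $j$. The individual directions may oscillate, but their sums over blocks are simple.

**Lemma 3.3.** On blocks,

$$j-i\le C/E_i,\qquad\sum\|d^l\|^2\le CE_i,\qquad\sum\big(\|d^l\|+|s_l|\big)\le C,\tag{3.2}$$

$$\sum w^l=S_{ij}\bar\alpha+o(1),\qquad\sum\operatorname{dist}(d^l,F)=o(1).\tag{3.3}$$

**Proof.** By (2.2), $\sum\|d^l\|^2\le2LE_i$ and $\|d^l\|\ge cE_i$. These inequalities, the Cauchy–Schwarz inequality and Lemma 3.2 give (3.2). By (3.1),

$$w^l=\beta^{l+1}-\beta^l+s_l\bar\alpha+o(|s_l|).$$

Summation proves the first part of (3.3).

For the second part, associate with a block the measure that puts mass $\|w^l\|$ at $w^l/\|w^l\|$ for each $l$. These measures have bounded mass and live on the compact set of unit vectors of $\Omega$. Let $\pi$ be a weak limit along a sequence of blocks with $i\to\infty$. By the first part, $\int u\,d\pi\in V\cap\Omega=F$.

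The integrals of $u$ over a Borel set and over its complement both belong to $\Omega$, and their sum belongs to $F$. Both therefore lie in $V$. Thus $u\in V\cap\Omega=F$ for $\pi$-almost every $u$, and along the chosen sequence

$$\sum\operatorname{dist}(w^l,F)\longrightarrow\int\operatorname{dist}(u,F)\,d\pi=0.$$

Weak compactness and the bound $r_l\ge c$ finish the proof. □

### 3.2 The error and the radial factors

We split the error into a linear part and a second-order part. Put

$$J_0(\alpha)=J(\alpha)-J(\bar\alpha)-(\bar g,\alpha),\qquad\varepsilon_k=(\bar g,\beta^k),\qquad q_k=J_0(\beta^k).$$

Then $E_k=\varepsilon_k+q_k$, and both terms are nonnegative. By (1.2) and (3.1),

$$\varepsilon_j\ge e^{-S_{ij}}\varepsilon_i\quad(i\le j).\tag{3.4}$$

Taylor's formula gives

$$(\nabla J_0(\alpha),\alpha-\bar\alpha)=2J_0(\alpha)+o(\|\alpha-\bar\alpha\|^2),\tag{3.5}$$

and therefore

$$m_k=\varepsilon_k+2q_k+o(E_k).\tag{3.6}$$

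By (3.4), the linear part decreases no faster than the product of the radial factors. We now show that the second-order part decreases at least as fast as the square of this product, up to a negligible error.

**Lemma 3.4.** On blocks, $q_j\le e^{-2S_{ij}}q_i+o(E_i)$.

**Proof.** We derive two one-step estimates and interpolate between them.

By (H2), $H$ is positive definite on $V$, so $J_0$ is uniformly strongly convex along $V$ near $\bar\alpha$. By (2.3), it has a minimizer $z^l$ on $\beta^l+V$. Writing $\tilde q_l=J_0(z^l)$, we have

$$\|z^l-\beta^l\|\le C\|d^l\|,\qquad0\le q_l-\tilde q_l\le C\|d^l\|^2.\tag{3.7}$$

Write $d^l=u+u'$ with $u=P_F(d^l)$, so that $\|u'\|=\operatorname{dist}(d^l,F)\le\|d^l\|$. We have $(\bar g,u')=(\bar g,d^l)\ge0$, and (2.1) gives

$$(g^l,u')\le\|d^l\|\big(\|u\|-\|d^l\|\big)\le\|d^l\|\,\|u'\|.$$

Hence $(\nabla J_0(z^l),u')\le C\|d^l\|\,\|u'\|$. The point $z=z^l+r_lu'$ therefore satisfies

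$$J_0(z)\le\tilde q_l+C\|d^l\|\,\|u'\|,\qquad\|z-\bar\alpha\|^2\le CE_l.$$

By (3.5), the function $\tau\mapsto e^{2\tau}J_0(\bar\alpha+e^{-\tau}(z-\bar\alpha))$ has derivative $o(E_l)$ for $|\tau|\le1$. Moreover, $\bar\alpha+e^{-s_l}(z-\bar\alpha)\in\beta^{l+1}+V$. It follows that

$$e^{2s_l}\tilde q_{l+1}\le\tilde q_l+C\|d^l\|\operatorname{dist}(d^l,F)+o(E_l)\|d^l\|.\tag{3.8}$$

On the other hand, $E_{l+1}\le E_l$ and (3.4) give $q_{l+1}\le q_l+(1-e^{-s_l})\varepsilon_l$. Thus

$$e^{2s_l}q_{l+1}\le q_l+CE_l\|d^l\|.\tag{3.9}$$

We use (3.8) for short directions and (3.9) for long ones. Fix $M\ge3$. For $i\le l\le j$, let $\chi_l$ be the projection onto $[0,1]$ of the number

$$\frac{\log(\|d^l\|/E_i)}{\log M}-1.$$

Then $\chi_l=0$ if $\|d^l\|\le ME_i$, and $\chi_l=1$ if $\|d^l\|\ge M^2E_i$. By Lemma 3.2 ii), $\chi_{l+1}-\chi_l\le C/\log M$.

Set $W_l=\chi_lq_l+(1-\chi_l)\tilde q_l$. Since

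$$W_{l+1}=\chi_lq_{l+1}+(1-\chi_l)\tilde q_{l+1}+(\chi_{l+1}-\chi_l)(q_{l+1}-\tilde q_{l+1}),$$

estimates (3.7)–(3.9) give

$$e^{2s_l}W_{l+1}\le W_l+\frac{C\|d^l\|^2}{\log M}+CM^2E_i\operatorname{dist}(d^l,F)+o(E_i)\|d^l\|,$$

with $C$ independent of $M$. Multiply by the bounded factors $e^{2S_{il}}$ and sum. For fixed $M$, Lemma 3.3 yields

$$e^{2S_{ij}}W_j\le W_i+CE_i/\log M+o(E_i).$$

Finally, $W_i\le q_i$ and $q_j\le W_j+CM^4E_i^2$. Letting first $i$ and then $M$ tend to infinity proves the lemma. □

**Proposition 3.5.** We have $m_k=(p+o(1))E_k$ and, on blocks,

$$E_j\ge(1-o(1))\,e^{-pS_{ij}}E_i.\tag{3.10}$$

In particular, $E_{k+1}/E_k\to1$.

**Proof.** *The case $p=1$.* By (3.4) and (3.6), it suffices to show that $\omega_k=q_k/\varepsilon_k$ tends to zero. On blocks, Lemma 3.4 and (3.4) give

$$\omega_j\le e^{-S_{ij}}\omega_i+o(1)(1+\omega_i).\tag{3.11}$$

Let $j$ be the first index with $E_j<E_i/2$. If $e^{S_{ij}}\le3/2$, then

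$$1+\omega_j=E_j/\varepsilon_j\le\tfrac34(1+\omega_i).$$

Otherwise, (3.11) applies with $e^{-S_{ij}}<2/3$. In both cases $\omega_j\le\frac34\omega_i+o(1)$. Hence $\omega_k\to0$ along successive halving indices. Since $S_{ij}$ is bounded on blocks, (3.11) extends this to all indices.

*The case $p=2$.* Now $\varepsilon_k=0$, so (3.6) gives the assertion on $m_k$. Also $E_k=(\frac12+o(1))\|v^k\|_H^2$, and the three quantities $\sqrt{E_k}$, $\|v^k\|$ and $\|v^k\|_H$ are comparable. The vectors in (3.1) belong to $\Omega'=\Omega\cap\bar g^\perp$.

Fix a small $\delta>0$. As $\eta\downarrow0$, the compact sets

$$\mathcal C_\eta=\{h:\ \|h\|\le L,\ |(h,\bar\alpha)|\le\eta,\ (h,u)\ge-\eta\|u\|\ \ \forall\,u\in\Omega'\}$$

decrease to $\mathcal C_0$. Choose $\eta>0$ such that every point of $\mathcal C_\eta$ is within $\delta$ of $\mathcal C_0$. Call an index $k$ *good* if $\|d^k\|\le\eta\|v^k\|$.

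For a large good index, $(g^k-\bar g)/\|v^k\|\in\mathcal C_\eta$, by (2.1) and because $m_k/\|v^k\|\to0$. Hence some $\nu\in\mathcal C_0$ lies within $2\delta$ of $Hv^k/\|v^k\|$. By (3.1),

$$e^{S_{kj}}(\nu,v^j)\ge(\nu,v^k)\quad(j\ge k).$$

We also have

$$(\nu,v^k)\ge(1-C\delta)\frac{\|v^k\|_H^2}{\|v^k\|},\qquad(\nu,v^j)\le(1+C\delta)\frac{\|v^k\|_H\|v^j\|_H}{\|v^k\|}.$$

Consequently, for every large good $k$ and all $j\ge k$,

$$E_j\ge(1-C\delta)\,e^{-2S_{kj}}E_k.\tag{3.12}$$

If $l$ is not good, then by (2.2),

$$|s_l|\le\frac{C\|d^l\|^2}{\eta\|v^l\|}\le\frac C\eta\big(\sqrt{E_l}-\sqrt{E_{l+1}}\big).\tag{3.13}$$

Suppose there were only finitely many good indices. Then $S_{0j}$ would have a finite limit $S$, and (3.1) would give $e^S\bar\alpha-\beta^0\in\Omega$. This forces $\beta^0\in F$, a contradiction.

Thus the last good index $k\le i$ tends to infinity with $i$. By (3.13) and $s_k\to0$, we have $S_{ki}\to0$. Since $E_k\ge E_i$ and $\delta$ is arbitrary, (3.12) implies (3.10).

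The last assertion follows in both cases by taking $j=i+1$. □

### 3.3 The asymptotic constants

**Proof of Theorem 3.1.** Fix $0<\delta<1/2$. For each $i$, let $j=j(i)$ be the first index with $E_j<(1-\delta)E_i$. This defines a block, and $E_j=(1-\delta+o(1))E_i$. Put

$$N=j-i,\qquad S=S_{ij},\qquad X=\sum\|w^l\|_H^2.$$

By Lemma 3.3, the triples

$$\Big(\frac{pS}{\delta},\ \frac{p^2NE_i}{\delta},\ \frac{X}{\delta E_i}\Big)$$

are bounded. Let $(\sigma,a,x)$ be any cluster point as $i\to\infty$. We bound the normalized block length $a$ from both sides.

*Lower bound.* Estimate (3.10) gives $pS\ge\delta-o(1)$. By (3.3), Lemma 3.2 iii) and the Cauchy–Schwarz inequality,

$$NX\ge QS^2-o(1),\qquad X+QS^2/N\le(2\delta+o(1))E_i.$$

In the limit,

$$\sigma\ge1,\qquad ax\ge Q\sigma^2,\qquad x+\frac{Q\sigma^2}{a}\le2.\tag{3.14}$$

In particular, $x>0$ and $a\ge Q$.

*Upper bound.* Fix $\Lambda>2Q^+$ and write $R=\|\bar\alpha\|$. Since $\Lambda/R^2>\lambda$, the quadratic form

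$$B(u)=\frac{\Lambda}{R^2}\|u\|^2-\|u\|_H^2+C_0\operatorname{dist}(u,V)^2$$

is nonnegative on $\mathbb R^n$ for large $C_0$. It satisfies $B(\bar\alpha)=\Lambda-Q$. By Lemma 3.2 i),

$$\frac{B(w^l)}{\|w^l\|_H^2}\le\frac{\Lambda r_l}{R^2}-1+o(1)+C\frac{\operatorname{dist}(d^l,F)}{\|d^l\|}.$$

The last two terms sum to $o(1/E_i)$, by Lemma 3.3 and the bound $\|d^l\|\ge cE_i$.

Next, (2.1) gives $r_lm_l\le(w^l,\bar\alpha)$. Using Proposition 3.5 and (3.3), we obtain

$$p(1-\delta)E_i\sum r_l\le SR^2+o(1).$$

Since $\sqrt B$ is a seminorm,

$$B\Big(\sum w^l\Big)\le X\sum\frac{B(w^l)}{\|w^l\|_H^2}\le X\Big(\frac{\Lambda S}{p(1-\delta)E_i}-N\Big)+o(1).$$

The left side is $(\Lambda-Q)S^2+o(1)$. Passing to the limit and then maximizing over $\sigma$ gives

$$a\le\frac{\Lambda\sigma}{1-\delta}-\frac{(\Lambda-Q)\sigma^2}{x}\le\frac{\Lambda^2x}{4(1-\delta)^2(\Lambda-Q)}.$$

Together with (3.14), this yields

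$$\frac{4(1-\delta)^2(\Lambda-Q)}{\Lambda^2}\,a+\frac Qa\le2.$$

Hence $a\le a_\delta$, the larger root of the corresponding equation. At $\delta=0$ the roots are $\Lambda/2$ and $Q\Lambda/(2(\Lambda-Q))$. Since $\Lambda>2Q$, we have $a_\delta\to\Lambda/2$ as $\delta\to0$.

*Summation over blocks.* Define $i_{m+1}=j(i_m)$. On each of these blocks,

$$\frac{j-i}{1/E_j-1/E_i}=(1-\delta)\frac{NE_i}{\delta}+o(1).$$

By the Stolz–Cesàro theorem, all cluster points of $p^2i_mE_{i_m}$ lie in $[(1-\delta)Q,\,(1-\delta)a_\delta]$. For $i_m\le k<i_{m+1}$,

$$(1-\delta)\,i_mE_{i_m}\le kE_k\le\frac{1+o(1)}{1-\delta}\,i_{m+1}E_{i_{m+1}}.$$

Thus all cluster points of $p^2kE_k$ lie in $[(1-\delta)^2Q,\,a_\delta]$. Letting $\delta\to0$ and then $\Lambda\downarrow2Q^+$ proves (1.3). □

### 3.4 General applications

**Corollary 3.6.** Under the hypotheses of Theorem 3.1, suppose that $\lambda\|\bar\alpha\|^2\le2Q$. Then

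$$J(\alpha^k)-J(\bar\alpha)\sim\frac{Q}{p^2k}.$$

This applies whenever the form $(Hv,v)$ has condition number at most $2$ on $V$, and in particular whenever $F$ is a ray.

**Proof.** In each case $Q^+=Q$. □

The face $F$ is a ray for a nonzero boundary solution on a second-order cone, and for a rank-one solution on the positive semidefinite cone of order at least $2$. From an interior starting point, the error is then asymptotic to $Q/k$ if $\bar g\ne0$, and to $Q/(4k)$ if $\bar g=0$. The conditioning of the full Hessian plays no role.

**Example 3.7.** In [1, Example 3.7], $\Omega=\mathbb R_+^2$ and $J(\alpha)=\frac12\|\alpha\|^2-\alpha_1+\alpha_2$. From the point $(1.5,0)\in F$ used there, Algorithm (1) finishes in one iteration. From every admissible starting point with $\alpha_2^0>0$, its error is asymptotic to $1/k$.

The lower bound cannot be avoided by changing the norm. Given a norm $\rho$, conic descent [3] searches along a minimizer $u^k$ of $(g^k,u)$ over $\{u\in\Omega:\rho(u)\le1\}$. Put

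$$Q_\rho=\rho(\bar\alpha)^2\max_{u\in F,\ \rho(u)=1}(Hu,u).$$

**Proposition 3.8.** Assume (H1)–(H3). For conic descent in any norm $\rho$, started at $\alpha^0\in\Omega$ with $J(\alpha^0)<J(0)$, Proposition 2.2 and Theorem 3.1 hold with $Q^+$ replaced by $Q_\rho+\sqrt{Q_\rho(Q_\rho-Q)}$. This number equals $Q$ when $F$ is a ray.

**Proof.** Set $d^k=-(g^k,u^k)u^k$. Then

$$(g^k,d^k)=-\rho(d^k)^2,\qquad-(g^k,u)\le\rho(d^k)\rho(u)\quad\forall\,u\in\Omega.$$

These are the only properties of $d^k\in\Omega$ used up to (3.14). By equivalence of norms, those arguments remain valid with different constants, and Lemma 3.2 i) reads $\|w^k\|_H^2=(1+o(1))r_k\rho(d^k)^2$.

Thus $\|w^l\|_H=(1+o(1))\rho(d^l)^2/\|d^l\|_H$. We also have

$$\rho(d^l)\ge\frac{m_l}{\rho(\bar\alpha)},\qquad\|d^l\|_H\le\frac{\sqrt{Q_\rho}}{\rho(\bar\alpha)}\rho(d^l)+C\operatorname{dist}(d^l,F).$$

Therefore

$$\|w^l\|_H^2\ge\frac{m_l^2}{Q_\rho}\Big(1-o(1)-C\frac{\operatorname{dist}(d^l,F)}{\|d^l\|}\Big).$$

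Summing over a block gives $x\ge(1-\delta)^2a/Q_\rho$. By (3.14), $(1-\delta)^2a/Q_\rho+Q/a\le2$. The larger root of the corresponding equation tends to the stated number as $\delta\to0$. The summation over blocks is unchanged. □

### 3.5 Application to the hard-margin SVM problem

Consider (1.4), with both labels present. Let $f(x)=\sum_j\bar\alpha_jy_jK(x_j,x)+\bar b$ be the optimal decision function. The matrix $A$ may be singular.

**Corollary 3.9.** Suppose that (1.4) has a unique solution and that $y_if(x_i)>1$ for at least one training point. If all entries of $\alpha^0$ are positive, then every cluster point of

$$k\,\frac{J(\alpha^k)-J(\bar\alpha)}{|J(\bar\alpha)|}$$

in $[0,+\infty]$ lies between $2$ and $\max\{2,\lambda\|\bar\alpha\|^2/Q\}$. If $\bar\alpha$ has exactly two nonzero entries, this sequence converges to $2$.

**Proof.** If $Au=0$ for some $u\in\Omega\setminus\{0\}$, then $J(tu)\to-\infty$. Hence (H3) holds.

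If (H2) failed, there would be feasible points $\bar\alpha+u_m$, with $0\ne u_m\to0$, such that

$$(\bar g,u_m)+\tfrac12(Au_m,u_m)=o(\|u_m\|^2).$$

Both terms are nonnegative, so a cluster point $u$ of $u_m/\|u_m\|$ satisfies $(\bar g,u)=0$ and $Au=0$. Since $\Omega$ is polyhedral, $\bar\alpha+tu$ is feasible for small $t>0$. It is then a second solution, which is impossible.

For $\alpha\in\Omega$ we have $(\bar g,\alpha)=\sum_i\alpha_i(y_if(x_i)-1)$, a sum of nonnegative terms. It is positive at $\alpha^0$, so $\alpha^0\notin F$ and $p=1$. By (1.2), $Q=(\mathbf 1,\bar\alpha)=2|J(\bar\alpha)|$. Theorem 3.1 gives the bounds. If $\bar\alpha$ has two nonzero entries, $F$ is a ray. □

**Remark 3.10.** The corollary also covers the start at the origin allowed in [1]. The first step then produces a positive multiple of $P_\Omega(\mathbf 1)=\mathbf 1-\frac{(y,\mathbf 1)}{n}y$, all of whose entries are positive.

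## 4 Sharpness of the constants

Let $\Omega=\mathbb R^2\times\mathbb R_+$ and consider the strongly convex quadratics

$$J(\alpha)=\tfrac12(\alpha_1-1+h\alpha_2)^2+\tfrac b2\alpha_2^2+\tfrac12\alpha_3^2+\gamma\alpha_3,\tag{4.1}$$

where $h\in\mathbb R$, $b>0$ and $\gamma\in\{0,1\}$. Then $\bar\alpha=(1,0,0)$, $F=\mathbb R^2\times\{0\}$ and $Q=1$. We always take $\alpha_3^0>0$, so that $p=2-\gamma$.

The direction is $d^k=m_k(1,\xi_k,0)$, with slope $\xi_k=h-b\beta_2^k/m_k$. Define

$$r(\xi)=\frac{1+\xi^2}{(1+h\xi)^2+b\xi^2},\qquad\varphi(\xi)=(1-b\,r(\xi))\,\xi.$$

Then $r_k=r(\xi_k)$, and the update of the second coordinate gives

$$\xi_{k+1}-h=\theta_k\big(\varphi(\xi_k)-h\big),\qquad\theta_k=\frac{t_{k+1}m_k}{m_{k+1}}.\tag{4.2}$$

By Proposition 3.5, $\theta_k\to1$.

**Lemma 4.1.** For the problems (4.1) with $\alpha_3^0>0$, we have $p^2E_k\sum_{l<k}r_l\to1$.

**Proof.** We have $E_k=\gamma\beta_3^k+\frac12(\beta_3^k)^2+O(\|d^k\|^2)$. By (2.2) and Proposition 3.5, $\|d^k\|^2=o(E_k)$. Hence $E_k\sim(\beta_3^k)^p/p$.

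Since $\beta_3^j=e^{-S_{ij}}\beta_3^i$, the blocks of Section 3.3 satisfy $pS=-\log(1-\delta)+o(1)$. The first coordinate of (3.3) gives $\sum r_lm_l=S+o(1)$. Therefore

$$\frac{p^2\sum r_l}{1/E_j-1/E_i}=1+O(\delta)+o(1).$$

Sum over blocks as before, with $\sum_{l<k}r_l$ in place of $k$, and let $\delta\to0$. □

### 4.1 Both bounds are attained

**Proposition 4.2.** In (4.1), take $h=0$ and $b>2$, so that $Q^+=b/2$. For either value of $\gamma$ and every admissible starting point with $\alpha_3^0>0$,

$$\lim_{k\to\infty}kE_k=\begin{cases}Q/p^2&\text{if }\alpha_2^0=0,\\ Q^+/p^2&\text{if }\alpha_2^0\neq0.\end{cases}$$

**Proof.** If $\alpha_2^0=0$, then $\xi_k=0$ and $r_k=1$ for all $k$, and Lemma 4.1 applies.

Otherwise (4.2) gives

$$|\xi_{k+1}|=\theta_k\frac{(b-1)|\xi_k|}{1+b\xi_k^2}.$$

For $\tau_k=\log|\xi_k|$, this reads $\tau_{k+1}=\psi(\tau_k)+o(1)$, where

$$\psi'(\tau)=\frac{1-be^{2\tau}}{1+be^{2\tau}}\in(-1,1).$$

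The map $\psi$ has a fixed point $\tau_*$, given by $e^{2\tau_*}=(b-2)/b$. For each $\eta>0$, it reduces the distance to $\tau_*$ by at least a fixed positive amount outside $[\tau_*-\eta,\tau_*+\eta]$. Inside that interval it does not increase the distance. Hence $\tau_k\to\tau_*$ and $r_k\to2/b$. Lemma 4.1 gives the result. □

Thus both bounds in (1.3) are attained for every ratio $Q^+/Q>1$, and the threshold in Corollary 3.6 is optimal. In the second case the exact step sizes tend to $2/\lambda$, the stability limit of the fixed-step gradient method on the optimal face.

### 4.2 The limit may not exist

**Proposition 4.3.** In (4.1), take $h=1$, $b=4$ and $\gamma=1$. There is an admissible starting point for which $kE_k$ does not converge.

**Proof.** We use the interval-covering argument familiar from Li and Yorke [8]. Here

$$r(\xi)=\frac{1+\xi^2}{1+2\xi+5\xi^2},\qquad\varphi(\xi)=\frac{\xi(\xi-1)(\xi+3)}{1+2\xi+5\xi^2}.$$

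Consider the intervals

$$I_1=[-\tfrac1{12},\tfrac1{30}],\quad I_2=[0,\tfrac3{10}],\quad I_3=[-\tfrac3{10},-\tfrac1{12}],\quad I_4=[\tfrac13,\tfrac65].$$

The values of $\varphi$ at their endpoints are:

| $\xi$ | $-\frac3{10}$ | $-\frac1{12}$ | $0$ | $\frac1{30}$ | $\frac3{10}$ | $\frac13$ | $\frac65$ |
|---|---|---|---|---|---|---|---|
| $\varphi(\xi)$ | $\frac{1053}{850}$ | $\frac{91}{300}$ | $0$ | $-\frac{2639}{28950}$ | $-\frac{693}{2050}$ | $-\frac13$ | $\frac{126}{1325}$ |

Write $I\to I'$ if $I'$ lies in the interior of $\varphi(I)$. The table gives

$$I_1\to I_1,\qquad I_1\to I_2\to I_3\to I_4\to I_1,\qquad I_4\to I_3.\tag{4.3}$$

We first construct a curve of starting points. Fix a small $m>0$. For $\xi\in I_1$, determine $\beta_1,\beta_2$ from $\partial_1J(\beta)=-m$ and $\partial_2J(\beta)=-m\xi$. Then $\beta_1=1+O(m)$ and $\beta_2=O(m)$. Let $\beta_3$ be the positive root of

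$$\beta_3^2+\beta_3=m(\beta_1+\xi\beta_2).$$

Then $(\nabla J(\beta),\beta)=0$. Starting from $\alpha^0=\beta$, we have $\beta^0=\beta$, $\xi_0=\xi$ and $E_0\le m$. Every $\xi_k$ depends continuously on $\xi$.

All these runs remain near $\bar\alpha$, where the estimates in the proof of Lemma 3.2 hold with constants independent of the starting point. Moreover, $m_k=2E_k-\beta_3^k\in[E_k,2E_k]$. If $|\xi_k|\le2$, then $\|d^k\|=O(E_k)$. This gives $s_k=O(E_k)$, $E_k-E_{k+1}=O(E_k^2)$ and $m_{k+1}-m_k=O(E_k^2)$. By (4.2),

$$|\xi_{k+1}-\varphi(\xi_k)|\le Cm\quad\text{whenever }|\xi_k|\le2,$$

uniformly in $k$ and $\xi$.

Choose $m$ so small that this error is below all the margins in (4.3). Suppose that $I\to I'$ is one of these arrows and that $\xi_k$ maps a compact parameter interval onto $I$. Then $\xi_{k+1}$ takes values on both sides of $I'$ there, so it maps some compact subinterval onto $I'$. By nested intervals, every infinite path in (4.3) starting at $I_1$ is followed by the slopes of some run.

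We have $r\ge225/241$ on $I_1$, $r\le1/2$ on $I_4$, and $r\le4/3$ everywhere. The mean step on the cycle $I_3,I_4$ is therefore at most $11/12$. Choose a path that alternates between stays in $I_1$ and stays in this cycle, each so long that the preceding iterations form a fraction tending to zero. Lemma 4.1 then gives

$$\liminf_{k\to\infty}kE_k\le\frac{241}{225}<\frac{12}{11}\le\limsup_{k\to\infty}kE_k.\qquad\square$$

## Conclusion

Under (H1)–(H3), Algorithm (1) converges linearly exactly when all its iterates lie in the optimal face. A single iterate outside that face forces an error of order $1/k$, with the sharp constants of (1.3), and no change of norm removes the lower bound. When $\lambda\|\bar\alpha\|^2\le2Q$, the only possible sublinear behaviours are $Q/k$ and $Q/(4k)$. Beyond this threshold the constant can depend on the starting point or fail to exist, already for a quadratic in three variables. These results are asymptotic: we do not estimate how many iterations pass before the limiting regime begins.

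## References

[1] R. Bessi and H. Soumare, *Gradient projection algorithms for optimization problems on convex sets and application to SVM*, Int. J. Nonlinear Anal. Appl. **14** (2023), no. 8, 197–215.

[2] M.D. Canon and C.D. Cullum, *A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm*, SIAM J. Control **6** (1968), no. 4, 509–516.

[3] J.C. Duchi, O. Hinder, A. Naber, and Y. Ye, *Conic descent and its application to memory-efficient optimization over positive semidefinite matrices*, Adv. Neural Inf. Process. Syst. **33** (2020).

[4] J. Guélat and P. Marcotte, *Some comments on Wolfe's 'away step'*, Math. Program. **35** (1986), 110–119.

[5] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta, *Lower bounds for Frank–Wolfe on strongly convex sets*, arXiv:2602.04378, 2026.

[6] J. Halbey, C. Roux, and S. Pokutta, *Curvature-dependent lower bounds for Frank–Wolfe*, arXiv:2605.10595, 2026.

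[7] B. Li and G.B. Giannakis, *Conic descent redux for memory-efficient optimization*, arXiv:2308.07343, 2023.

[8] T.-Y. Li and J.A. Yorke, *Period three implies chaos*, Amer. Math. Monthly **82** (1975), no. 10, 985–992.

[9] F. Locatello, M. Tschannen, G. Rätsch, and M. Jaggi, *Greedy algorithms for cone constrained optimization with convergence guarantees*, Adv. Neural Inf. Process. Syst. **30** (2017).

[10] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[11] P. Wolfe, *Convergence theory in nonlinear programming*, Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1970, pp. 1–36.
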